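# When Is Scalarization Enough? A Sharp Width Law for Nonlinear Multi-Task Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear scalarization trains a model on a fixed weighted sum of task losses. Hu et al. (2023) proved that it misses Pareto optima of narrow linear networks. Experiments on wide nonlinear networks nevertheless find that it matches specialized multi-task optimizers (SMTOs). We determine how much width this requires in the worst case.

With $k$ tasks and weight decay $\gamma$, shared width $O(k/(\gamma^2\varepsilon^2))$ lets scalarization match every Pareto optimum within $\varepsilon$ on every task, for any normalized data in any dimension. This order is necessary for two-layer ReLU networks when $\gamma$ is small and $\varepsilon\le\gamma^2$. An optimizer that adapts its task weights needs only width $O(\log k/(\gamma^2\varepsilon^2))$. If the tasks share their inputs, scalarization succeeds at a width independent of $k$. Without weight decay, no width suffices for all two-task problems.

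The main upper bound follows from a statement about arbitrary architectures and training algorithms. If mixing in a second model never improves a training run by more than $\delta$, then some choice of weights matches any given competitor within $O(\sqrt{k\delta})$.

## 1 Introduction

Multi-task learning (MTL) must trade off tasks that compete for a shared representation. Linear scalarization fixes the trade-off by choosing task weights before training. SMTOs adjust the update direction during training (Sener and Koltun, 2018; Yu et al., 2020). Whether they obtain anything that well-chosen weights cannot has been debated for years.

The evidence points in two directions. Xin et al. (2022) and Kurin et al. (2022) found that tuned and regularized scalarization matches SMTOs on deep networks, but the classical guarantee for scalarization requires convexity. Hu et al. (2023) showed that the guarantee already fails for under-parametrized linear networks. They asked for a theory covering nonlinear networks and task-specific inputs, an explanation of the empirical success of scalarization, and a theoretical advantage for SMTOs. We address these through one question:

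> *How wide must a nonlinear network be before every achievable trade-off is matched, within $\varepsilon$ on every task, by a single network minimizing some weighted sum?*

Our contributions are as follows.

1. For any model class, we bound the advantage of any method over scalarization by the gain available from ensembling two models. A simple rule finds the required weights in $O(k/\varepsilon^2)$ training runs (Section 3.1).
2. For networks with weight decay, we show that the required width is $\Theta(k/(\gamma^2\varepsilon^2))$ for small $\varepsilon$. The lower bound is one ReLU problem on which scalarization fails for all weights and all smaller widths (Section 3.2).
3. We show that shared inputs remove the dependence on $k$, and that weight decay cannot be dropped from the general guarantee (Section 3.3).
4. We give an SMTO whose width requirement has $\log k$ in place of $k$ (Section 4.2).

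## 2 Preliminaries

**Problem setup.** There are $k\ge2$ regression tasks. Task $i$ has its own distribution $\mu_i$ of pairs $(x,y)$, either empirical or population. Write $\langle\cdot,\cdot\rangle_i$ and $\|\cdot\|_i$ for the inner product and norm of $L^2(\mu_i)$. Let $\Phi$ be any family of features $\phi(x)$. We assume only the normalization
$$\|y\|_i\le1,\qquad \|\phi\|_i\le1\qquad(i\in[k],\ \phi\in\Phi).$$

A network $\theta$ of width $q$ has shared features $\phi_1,\dots,\phi_q\in\Phi$, shared scales $b\in\mathbb R_{\ge0}^q$, and heads $a_i\in\mathbb R^q$. It predicts $f_i=\sum_l a_{il}b_l\phi_l$ on task $i$. The objective of task $i$ is its squared error plus weight decay on the parameters it uses:
$$L_i(\theta)=\ell_i(\theta)+\Omega(\theta),\qquad \ell_i=\|f_i-y\|_i^2+\gamma\|a_i\|^2,\qquad \Omega=\gamma\|b\|^2. \tag{1}$$

The main example is a *ReLU problem*. Here $\sigma(z)=\max(z,0)$, the inputs satisfy $\mathbb E_{\mu_i}xx^\top\preceq I$, and $\Phi=\{\sigma(u^\top x):\|u\|=1\}$. Setting $w_l=b_lu_l$ gives the usual objective
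$$L_i=\mathbb E_{\mu_i}\big(a_i^\top\sigma(Wx)-y\big)^2+\gamma\big(\|a_i\|^2+\|W\|_F^2\big).$$
The features may also be normalized outputs of parallel deep subnetworks.

**Notation.** Let $\Delta$ be the probability simplex in $\mathbb R^k$, let $L=(L_1,\dots,L_k)$, and let $L_\lambda=\lambda\cdot L$. Let $\Theta_q$ be the set of networks of width at most $q$, and $\Theta_\infty=\bigcup_q\Theta_q$. Unless stated otherwise, $\gamma,\varepsilon\in(0,1]$.

**Solutions of scalarization.** A network is *fitted* if each head minimizes its own $\ell_i$ given the shared layer. Fitting is a ridge regression. It increases no objective and gives $0\le\ell_i\le1$. Put $V_q(\lambda)=\inf_{\Theta_q}L_\lambda$. A *$\delta$-solution* at weights $\lambda$ and width $q$ is a fitted $\theta\in\Theta_q$ with $L_\lambda(\theta)\le V_q(\lambda)+\delta$.

We use a form of Maurey's sampling bound (Pisier, 1981; Barron, 1993), proved in Appendix A.1.

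**Lemma 2.1.** *For every $\lambda\in\Delta$, we have $V_q(\lambda)\le V_\infty(\lambda)+1/(4\gamma^2q)$.*

**Pareto optimality.** A network $\theta$ *$\varepsilon$-matches* $v\in\mathbb R^k$ if $L_i(\theta)\le v_i+\varepsilon$ for all $i$. To match a network $\theta^\circ$ is to match $L(\theta^\circ)$. A Pareto optimum is a network that no other network in its class improves on one task without worsening another.

**Definition 2.2.** Scalarization *$\varepsilon$-explores* at width $q$ if, for every $\theta^\circ\in\Theta_q$, there are $\lambda\in\Delta$ and $\delta>0$ such that every $\delta$-solution at $\lambda$ $\varepsilon$-matches $\theta^\circ$. The *critical width* $q^\star(k,\gamma,\varepsilon)$ is the least $q_0$ such that this holds in every $k$-task problem at every width $q\ge q_0$.

Every network is $0$-matched by a fitted network with $\Omega\le1$: fit its heads if $\Omega\le1$, and otherwise use the zero network. It therefore suffices to match *achievable targets*. These are the vectors $v\in[0,2]^k$ with $L(\theta^\circ)\le v$ for some $\theta^\circ\in\Theta_\infty$.

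## 3 Exploring the Pareto front of nonlinear networks

### 3.1 Ensemble stability implies exploration

This subsection does not depend on the architecture. Let $\mathcal N$ be any set of models with objectives $L_i=\ell_i+\Omega$, where $0\le\ell_i\le1$ and the common penalty $\Omega\ge0$ may be zero. Suppose that any two models have an *ensemble* $\theta\oplus\theta'$, not necessarily in $\mathcal N$, with
$$L_i(\theta\oplus\theta')\le\frac{L_i(\theta)+L_i(\theta')}2-\frac{(\ell_i(\theta)-\ell_i(\theta'))^2}{16}\qquad(i\in[k]). \tag{2}$$

**Lemma 3.1.** *Inequality (2) holds in the following cases, with the ensemble charged the average of the two penalties.*

*(a) Each $\ell_i$ is a mean squared error, and the ensemble averages predictions.*

*(b) Each $\ell_i$ is a cross-entropy, and the ensemble averages probabilities.*

*(c) $\mathcal N$ is the set of fitted networks in $\Theta_\infty$, with objectives (1). Here the ensemble can be taken in $\Theta_\infty$.*

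**Definition 3.2.** A model $\theta\in\mathcal N$ is *$\delta$-stable* at $\lambda$ if $L_\lambda(\theta)\le L_\lambda(\theta\oplus\theta')+\delta$ for every $\theta'\in\mathcal N$.

**Algorithm 1 (weight search).** Given a target $v$, start from uniform weights and repeat the following steps.

1. Train a model $\theta$ with the current weights. If it $\varepsilon$-matches $v$, return it.
2. Otherwise choose $i$ with $L_i(\theta)>v_i+\varepsilon$. Multiply $\lambda_i$ by $1+\varepsilon/8$ and renormalize.

**Theorem 3.3 (Arbitrary models).** *Assume (2). Let $v\in[0,2]^k$ satisfy $L(\theta^\circ)\le v$ for some $\theta^\circ\in\mathcal N$. Suppose that each training run returns a model that is $\delta$-stable at its weights, where $\delta\le\varepsilon^2/(100k)$. Then Algorithm 1 stops after at most $120k/\varepsilon^2$ weight updates.*

The training procedure may be discontinuous or adversarial. The output is one trained model, and no ensemble is ever built.

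**Proof sketch of Theorem 3.3.** By (2), a competitor whose task losses differ substantially from those of a stable model has a larger weighted loss. A stable model therefore stays nearly optimal when the weights move slightly in $\chi^2$ divergence. It follows that each update increases the dual objective plus a logarithmic barrier. This potential is bounded. See Appendix A.

### 3.2 Necessary and sufficient width

**Theorem 3.4 (Sufficiency).** *Let $q\ge50k/(\gamma^2\varepsilon^2)$ and $\delta=\varepsilon^2/(200k)$. For every network $\theta^\circ$ of any width, there are strictly positive weights at which every $\delta$-solution of width $q$ $\varepsilon$-matches $\theta^\circ$. Given an achievable target, Algorithm 1 run with $\delta$-solutions $\varepsilon$-matches it within $120k/\varepsilon^2$ updates.*

*Proof.* By Lemma 2.1, a $\delta$-solution is within $\varepsilon^2/(100k)$ of $V_\infty(\lambda)$. The ensembles of Lemma 3.1(c) lie in $\Theta_\infty$, so it is $\varepsilon^2/(100k)$-stable. Theorem 3.3 gives the second claim. For the first, let the trainer return a $\delta$-solution that fails to match whenever one exists. The algorithm still stops, and at its final weights there is no failing solution. ∎

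**Theorem 3.5 (Necessity).** *There is an absolute constant $c>0$ with the following property. Let $k\ge2$ and $0<\gamma,\varepsilon\le c$, and put $s=\min\{\gamma^{-2},\varepsilon^{-1}\}$. There exist a $k$-task ReLU problem, an integer $d\ge c\,ks/\varepsilon^2$, and a network $\theta^\circ$ of width at most $\min\{d,s/\varepsilon\}$ such that, for every $\lambda\in\Delta$ and every width $q\le d$, no $(\varepsilon^2/k)$-solution $\varepsilon$-matches $\theta^\circ$.*

The width bound on the missed network does not depend on $k$. Taking $\varepsilon\le\gamma^2$, so that $s=\gamma^{-2}$, gives our main result.

**Corollary 3.6 (Width law).** *For $k\ge2$, $0<\gamma\le c$ and $0<\varepsilon\le\gamma^2$,*
$$q^\star(k,\gamma,\varepsilon)=\Theta\!\left(\frac{k}{\gamma^2\varepsilon^2}\right),$$
*with absolute constants. The same holds when only ReLU problems are allowed.*

**Proof sketch of Theorem 3.5.** Split the input coordinates into $k$ blocks. One part of the data ensures that good networks can be aligned with the coordinate axes at no cost. A second part adds noise that is negatively correlated within blocks, so a narrow network gains by placing all its neurons in one block. A third part makes neurons in block $i$ slightly harmful to task $i$.

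A network spread over two blocks divides the harm between two tasks. A network confined to one block loses order $\varepsilon$ on one task. Scalarization prefers the latter. Moving all neurons to the block of the lightest task costs at most $O(\varepsilon^2/k)$ in weighted loss and saves order $s/d$ in noise. See Appendix B.

### 3.3 The roles of shared inputs and weight decay

The problem in Theorem 3.5 gives different tasks different input distributions. For large $k$ this is unavoidable.

**Theorem 3.7 (Shared inputs).** *Suppose that all $\mu_i$ have the same input marginal. Let $q\ge200/(\gamma^4\varepsilon^3)$ and $\delta=\gamma^2\varepsilon^3/1000$. Then, for any number of tasks and every $\theta^\circ\in\Theta_\infty$, there is $\lambda\in\Delta$ at which every $\delta$-solution of width $q$ $\varepsilon$-matches $\theta^\circ$.*

**Proof sketch of Theorem 3.7.** A shared layer acts on all labels through one positive operator of bounded trace. Near-minimizers almost agree on label directions of large weighted variance. The trace bound limits the average effect of the remaining directions. A fixed-point argument turns this average bound into a bound for every task. See Appendix C.1.

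**Theorem 3.8 (No weight decay).** *Let $\gamma=0$. For every sufficiently large $q$, there are a two-task ReLU problem and $\theta^\circ\in\Theta_q$ such that, for every $\lambda$, no $\frac1{10}$-solution of width $q$ $\frac1{20}$-matches $\theta^\circ$.*

**Proof sketch of Theorem 3.8.** We build three subproblems with increasing returns to width, each of which can use up the whole network. One is useful to both tasks, but every weighting prefers one of the other two. See Appendix C.2.

## 4 Discussion

### 4.1 Implications of the theoretical results

**Why scalarization can succeed without convexity.** Hu et al. (2023) observe that a network wide enough to interpolate all samples has a one-point Pareto front. Theorem 3.4 applies while the tasks still conflict, and its width does not depend on the sample size or input dimension. For large $q$, the most that any method can gain over the best fixed weights is of order $\gamma^{-1}\sqrt{k/q}$ in the worst case. Theorem 3.8 shows that width alone gives no such guarantee. This agrees with the importance of regularization reported by Kurin et al. (2022).

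**A criterion for practitioners.** In Theorem 3.3, the set $\mathcal N$ can consist of the outputs of a scalarization pipeline together with one SMTO model, evaluated on test losses. No global optimality is then assumed. If every scalarization run loses more than $\varepsilon$ to the SMTO on some task, then some run can be improved by more than $\varepsilon^2/(100k)$, on its own objective, by averaging it with one other model.

**The cost of tuning.** Xin et al. (2022) ask for an efficient alternative to grid search over weights. For a prescribed achievable trade-off, Algorithm 1 uses a number of runs linear in $k$.

### 4.2 A remedy: adaptive weights

The factor $k$ can be avoided by changing the weights each time a neuron is added.

**Algorithm 2 (adaptive weights).** Given a target $v$, set
$$\eta=\gamma^2\varepsilon/50,\qquad t_0=\lceil2/\gamma^2\rceil,\qquad T=\lceil500\log k/(\gamma^2\varepsilon^2)\rceil.$$
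Start from the empty network. For $t=t_0+1,\dots,T$, do the following.

1. Choose $\lambda\in\Delta$ with $\lambda_i\propto\exp\big(\eta(t-1)(L_i(\theta)-v_i)\big)$.
2. Put $h_i(\phi)=\langle y-f_i,\phi\rangle_i/\gamma$. Choose $\phi\in\Phi$ for which $H=\sum_i\lambda_ih_i(\phi)^2$ is within $\varepsilon/10$ of its supremum.
3. Set $m=0$ if $H\le1$, and $m=\min\{1,1/(H-1)\}$ otherwise.
4. Multiply $b$ by $\sqrt{1-1/t}$, append $\phi$ with scale $\sqrt{m/(\gamma t)}$, and fit the heads.

**Theorem 4.1.** *For every achievable target $v$, Algorithm 2 returns a network of width at most $500\log k/(\gamma^2\varepsilon^2)$ that $\varepsilon$-matches $v$.*

The proof is in Appendix D. Fix small $\gamma$ and $\varepsilon$. On the problem of Theorem 3.5, adaptive weights then succeed at width $O(\log k)$, while minimizers of fixed weighted sums need width $\Omega(k)$.

## 5 Limitations and future directions

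**Limitations.** The width results concern near-minimizers. We do not prove that gradient descent finds them, and the lower bounds do not constrain runs stopped far from convergence. Algorithm 2 requires optimizing over one feature, which can be computationally hard. The rates concern the regularized objectives (1) and features that can be chosen independently. For a general deep trunk, only Theorem 3.3 applies. The constants in Theorem 3.5 are far from practical values.

**Future directions.** For $\varepsilon>\gamma^2$, Theorems 3.4 and 3.5 differ by a factor of order $\varepsilon/\gamma^2$. With shared inputs, fixed small $\gamma$ and arbitrarily many tasks, the critical width lies between order $\varepsilon^{-2}$ (Remark B.2) and order $\varepsilon^{-3}$. We leave both gaps open.

## 6 Related work

**SMTOs.** Désidéri (2012), Sener and Koltun (2018) and Yu et al. (2020) build updates from the individual task gradients. Their nonconvex guarantees concern stationarity. Chen et al. (2017) solve min-max problems using ensembles of $O(\log k/\varepsilon^2)$ weighted minimizers. Algorithm 2 combines that use of multiplicative weights (Freund and Schapire, 1999) with conditional-gradient training (Bach, 2017). The new ingredient in the separation is Theorem 3.5.

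**Exploration of the Pareto front.** Full exploration is classical under convexity. It extends to convex hypothesis classes (Martinez et al., 2020) and to problems with hidden convexity (Jiang et al., 2026). Hu et al. (2023) give conditions for it in linear networks of widths $1$ and $k-1$. Tantipongpipat et al. (2019) show that extra dimensions close the relaxation gap in multi-criteria PCA.

**Duality in nonconvex learning.** The closest upper bound is due to Elenter et al. (2024), building on Chamon et al. (2023). They control nonconvex Lagrangian minimizers by comparing them with a nearby convex class, an idea that also underlies Theorem 3.4. Their bound has order $\sqrt{k\nu}$, where $\nu$ is the $L^2$ approximation error. It requires constraint qualifications and grows with the optimal multipliers and the conditioning of the constraint Jacobian. With Maurey's $\nu\asymp q^{-1/2}$, it gives the rate $q^{-1/4}$. Our bound needs no constraint qualification, is uniform over the front, and has the optimal rate $q^{-1/2}$. We know of no earlier matching lower bound.

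**Techniques.** The convex structure of wide multi-task models appears in Argyriou et al. (2008) and Shenouda et al. (2024). Definition 3.2 resembles the optimality condition of the star estimator (Audibert, 2007). The fixed-point step in Theorem 3.7 follows the existence argument for market equilibria (Gale, 1955).

## 7 Conclusion

For regularized nonlinear networks, the failure of scalarization is a finite-width effect, and we have determined its worst-case size at high accuracy. Fixed weights need width linear in the number of tasks, whereas logarithmic width suffices for adaptive weights. When the tasks share their inputs, fixed weights succeed at a width independent of the number of tasks.

## Appendix A. Omitted details from Sections 2 and 3.1

### A.1 Proof of Lemma 2.1

The zero network has $L_\lambda\le1$, so it suffices to approximate networks $\theta$ with $L_\lambda(\theta)\le1$. Put $B=\|b\|^2$. The case $B=0$ is trivial.

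Draw $q$ neurons independently, choosing neuron $l$ with probability $b_l^2/B$. Give each drawn copy the scale $\sqrt{B/q}$ and the head entries $\sqrt{B/q}\,a_{il}/b_l$. The resulting network $\hat\theta$ has $\|\hat b\|^2=B$ and $\mathbb E\|\hat a_i\|^2\le\|a_i\|^2$. Its predictor is an average of $q$ independent functions with mean $f_i$ and second moment at most $B\|a_i\|^2$. Hence
$$\mathbb EL_\lambda(\hat\theta)\le L_\lambda(\theta)+\frac Bq\sum_i\lambda_i\|a_i\|^2.$$
Since $\gamma B+\gamma\sum_i\lambda_i\|a_i\|^2\le1$, the last term is at most $1/(4\gamma^2q)$. ∎

### A.2 Proof of Lemma 3.1

Fix a task, and write $\ell,\ell'\in[0,1]$ for the two values of $\ell_i$.

(a) By the triangle inequality, the ensemble has error at most
$$\Big(\frac{\sqrt\ell+\sqrt{\ell'}}2\Big)^2=\frac{\ell+\ell'}2-\frac{(\sqrt\ell-\sqrt{\ell'})^2}4.$$
Now use $|\ell-\ell'|\le2|\sqrt\ell-\sqrt{\ell'}|$.

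(b) If the two log losses on an example are $z$ and $z'$, the ensemble's is $\frac{z+z'}2-\log\cosh\frac{z-z'}2$. Apply Jensen's inequality to the convex function $\log\cosh$, and use $\log\cosh u\ge u^2/4$ for $|u|\le1/2$.

(c) Concatenate the features. Use the scales $(b,b')/\sqrt2$ and the heads $\sqrt2\,(p_ia_i,(1-p_i)a_i')$, where $p_i\in[0,1]$. This averages $\Omega$ and predicts $p_if_i+(1-p_i)f_i'$. The new $\ell_i$ is at most $2p_i^2\ell+2(1-p_i)^2\ell'$. For $p_i=\ell'/(\ell+\ell')$, this equals
$$\frac{\ell+\ell'}2-\frac{(\ell-\ell')^2}{2(\ell+\ell')},$$
which gives (2). If $\ell=\ell'=0$, any $p_i$ works. ∎

### A.3 Proof of Theorem 3.3

Put $V(\lambda)=\inf_{\mathcal N}L_\lambda$ and $G(\lambda)=V(\lambda)-\lambda\cdot v$. Then $-2\le G\le0$.

**Step 1: A stable model stays nearly optimal.** Let $\theta$ be $\delta$-stable at $\lambda>0$. For $\theta'\in\mathcal N$, put $D_j=\ell_j(\theta')-\ell_j(\theta)$. Stability and (2) give
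$$L_\lambda(\theta')-L_\lambda(\theta)\ge\frac18\sum_j\lambda_jD_j^2-2\delta.$$
Replacing $\lambda$ by $\lambda'\in\Delta$ on the left adds $\sum_j(\lambda_j'-\lambda_j)D_j$, because $\Omega$ is common to all tasks. Minimizing over each $D_j$ yields
$$V(\lambda')\ge L_{\lambda'}(\theta)-2\sum_j\frac{(\lambda_j'-\lambda_j)^2}{\lambda_j}-2\delta. \tag{3}$$
In particular, taking $\lambda'=\lambda$ shows that $G(\lambda)\le\lambda\cdot(L(\theta)-v)\le2\delta$.

**Step 2: Each update increases a potential.** Put $t=\varepsilon/8$. An update of task $i$ gives
$$\lambda'=\lambda+\tau\lambda_i(e_i-\lambda),\qquad \tau=\frac t{1+t\lambda_i}\in[8t/9,\,t].$$
The sum in (3) then equals $\tau^2\lambda_i(1-\lambda_i)$. Since $L_i(\theta)-v_i>\varepsilon$,
$$G(\lambda')-G(\lambda)\ge\tau\lambda_i(\varepsilon-2\delta-2\tau)-2\delta\ge\frac{\varepsilon t\lambda_i}3-2\delta.$$

Define $\Psi(\lambda)=G(\lambda)+\frac{\varepsilon}{3k}\sum_j\log(k\lambda_j)$. The sum of logarithms changes by
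$$\log(1+t)-k\log(1+t\lambda_i)\ge0.9t-kt\lambda_i.$$
The terms containing $\lambda_i$ cancel, so
$$\Psi(\lambda')-\Psi(\lambda)\ge\frac{0.9\,\varepsilon^2}{24k}-2\delta\ge\frac{\varepsilon^2}{60k}.$$
Initially $\Psi\ge-2$. Always $\Psi\le0$, by the arithmetic–geometric mean inequality. Thus there are at most $120k/\varepsilon^2$ updates. ∎

## Appendix B. Omitted details from Section 3.2

We prove Theorem 3.5.

### B.1 The construction

Set
$$\beta=60\varepsilon,\qquad n=\lfloor10^{-7}s\rfloor,\qquad M=20n,\qquad d=n\Big\lfloor\frac k{100\beta^2}\Big\rfloor.$$
For small $c$, we have $n\ge2$ and $d\ge c\,ks/\varepsilon^2$. Also $n\beta\le10^{-5}$, so
$$\sqrt{2M\beta}\le0.02. \tag{4}$$

Partition the coordinates of $\mathbb R^{kd}$ into blocks $B_1,\dots,B_k$ of size $d$. For a vector $w$ and a set $S$ of coordinates, let $w_S$ be $w$ with the other coordinates set to zero. Draw the following independently:

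- a Gaussian vector $g\sim N(0,2\pi I)$, so that $\mathbb E\sigma(w^\top g)=\|w\|$ and $\mathbb E\sigma(w^\top g)^2=\pi\|w\|^2$;
- a uniformly random subset $S$ of all coordinates;
- a set $Z$ formed from a uniformly random subset of size $d/n$ in each block, independently across blocks.

Task $i$ has four components, of which only the last depends on $i$:
$$(x_1,y_1)=(g,3),\quad(x_2,y_2)=(2g_S,0),\quad(x_3,y_3)=(ng_Z,1),\quad(x_4,y_4)=(\beta g_{B_i},-1).$$
We have $\sum_r\mathbb Ex_rx_r^\top\preceq2\pi(n+4)I\preceq MI$. Therefore
$$\sum_{r=1}^4\mathbb E\big(\sigma(w^\top x_r)-\sigma(w'^\top x_r)\big)^2\le M\|w-w'\|^2. \tag{5}$$

Let $\mu_i$ be the law of $(8\gamma x_r,\,y_r/2)$ with $r$ uniform in $[4]$. Then $\mathbb Ey^2=11/16$ and $\mathbb Exx^\top\preceq16\gamma^2MI\preceq I$, so this is a ReLU problem.

Write the network parameters as $(W,a_1,\dots,a_k)/(4\sqrt\gamma)$. In this appendix, put $f_i(x)=a_i^\top\sigma(Wx)$. Substitution gives $L_i=(J_i+8)/16$, where
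$$J_i=\sum_{r=1}^4\mathbb E(f_i(x_r)-y_r)^2+\|a_i\|^2+\|W\|_F^2-8.$$
Define
$$\mathcal E(f)=\sum_{r=1}^3\mathbb E(f(x_r)-1)^2,\qquad\psi(w)=\mathbb E\big(\|w_S\|+\|w_{S^c}\|\big)-\|w\|,$$
$$h_i(w)=\|w\|-\psi(w)-\beta\|w_{B_i}\|.$$
Use $(f-3)^2=(f-1)^2-4f+8$ on the first component and $f^2=(f-1)^2+2f-1$ on the second, and expand the fourth. Since $\mathbb E\sigma(w^\top x_2)=\|w\|+\psi(w)$, this gives
$$J_i=\mathcal E(f_i)+\mathbb Ef_i(x_4)^2+\sum_l\Big[a_{il}^2+\|w_l\|^2-2a_{il}h_i(w_l)\Big]. \tag{6}$$
Since $0\le\psi(w)\le(\sqrt2-1)\|w\|$, we have $\|w\|/2\le h_i(w)\le\|w\|$. Every bracket in (6) is therefore nonnegative.

**The target.** Let $m=\lceil100n/\beta\rceil$, so that $2m\le\min\{d,s/\varepsilon\}$. Choose $m$ coordinates from each of $B_1$ and $B_2$. For each chosen coordinate $u$, the network $\theta^\circ$ has a neuron $e_u/\sqrt{2m}$, with all head entries equal to $1/\sqrt{2m}$.

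Under each of the first three components, the variables $\sigma(e_u^\top x_r)$ have mean $1$ and nonpositive pairwise covariances. Hence $\mathcal E\le M/(2m)\le0.1\beta$. The brackets in (6) sum to at most $\beta$, and $\mathbb Ef_i(x_4)^2\le\pi\beta^2/4$. Thus $J_i(\theta^\circ)\le1.2\beta$.

Any network that $\varepsilon$-matches $\theta^\circ$ consequently satisfies
$$J_i\le1.2\beta+16\varepsilon\le1.5\beta\qquad(i\in[k]). \tag{7}$$
Fix $\lambda\in\Delta$ and a network of width $q\le d$ that satisfies (7). We will lower $\sum_i\lambda_iJ_i$ by more than $5\beta^2/k$ without increasing the width. This lowers $L_\lambda$ by more than $\varepsilon^2/k$, which proves the theorem.

### B.2 Aligning the neurons with the axes

For a vector $w$, choose a coordinate $u$ of largest absolute value and put $\hat w=\operatorname{sign}(w_u)\|w\|e_u$.

**Lemma B.1.** *We have $\psi(\hat w)=0$ and $\|w-\hat w\|\le7\psi(w)$.*

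*Proof.* The first claim is immediate. For the second, assume $\|w\|=1$ and put $\rho^2=1-w_u^2$. We may assume $\rho>0$. Let $A=\|w_S\|$ and $B=\|w_{S^c}\|$.

One of $S$ and $S^c$ omits $u$, so $AB\le\rho$. Also $\mathbb EA^2B^2=\frac14(1-\sum_{u'}w_{u'}^4)\ge\rho^2/4$. Hence $\mathbb EAB\ge\rho/4$. Since $A^2+B^2=1$,
$$\psi(w)=\mathbb E\frac{2AB}{A+B+1}\ge\frac{\rho}{2+2\sqrt2}.$$
Finally, $\|w-\hat w\|^2=2-2|w_u|\le2\rho^2$ and $\sqrt2(2+2\sqrt2)<7$. ∎

Replace every $w_l$ by $\hat w_l$ and every negative head entry by zero. We claim that no $J_i$ increases. Put
$$D=\sum_{l:\,a_{il}\ge0}a_{il}\psi(w_l)+\sum_{l:\,a_{il}<0}|a_{il}|\,\|w_l\|.$$
A bracket in (6) with $a_{il}\ge0$ decreases by at least $2(1-7\beta)a_{il}\psi(w_l)$. A bracket with $a_{il}<0$ decreases by at least $|a_{il}|\|w_l\|$. So the brackets decrease by at least $D$ in total. They remain nonnegative, so $D\le2\beta$ by (7).

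The first two terms of (6) form a squared $L^2$ distance, which is at most $2\beta$. By (5) and Lemma B.1, the predictor moves by at most $7\sqrt M\,D$ in that norm. By (4), these two terms increase by at most
$$14\sqrt{2M\beta}\,D+49MD^2\le(0.28+0.02)D.$$
This proves the claim.

We may therefore assume that $w_l=\pm b_le_{u_l}$ with $b_l\ge0$, that all head entries are nonnegative, and that (7) holds.

### B.3 Moving all neurons into one block

Let $I_j=\{l:u_l\in B_j\}$. For a head $a$, put $f_a(x)=a^\top\sigma(Wx)$ and $F(a)=\mathcal E(f_a)+\|a-b\|^2$. Then (6) becomes
$$J_i=F(a_i)+2\beta\sum_{l\in I_i}a_{il}b_l+\mathbb Ef_i(x_4)^2. \tag{8}$$

**Step 1: The network uses several blocks.** Let $a^*$ minimize $F$, and write $F^*=F(a^*)$ and $f^*=f_{a^*}$. By (7) and (8), $0\le F^*\le2\beta$. The first-order condition, together with (4) and (5), gives
$$|a_l^*-b_l|=\Big|\sum_{r=1}^3\mathbb E\big[(f^*(x_r)-1)\,\sigma(w_l^\top x_r)\big]\Big|\le0.02\,b_l.$$
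Put $t_j=\sum_{l\in I_j}a_l^*b_l\ge0$ and $T=\sum_jt_j$. Since $T=\mathbb Ef^*(x_1)$, we have $|T-1|\le\sqrt{2\beta}\le0.01$.

Strong convexity gives $F(a_i)\ge F^*+\|a_i-a^*\|^2$. Completing the square in (8) yields
$$J_i\ge F^*+2\beta t_i-\beta^2\sum_{l\in I_i}b_l^2\ge F^*+(2\beta-2\beta^2)t_i. \tag{9}$$
By (7), every $t_i\le0.76$. Hence
$$\Gamma:=T^2-\sum_jt_j^2\ge T(T-0.76)\ge0.22.$$

**Step 2: Using several blocks adds noise.** Let $Y_u=\sum_{l:\,u_l=u}a_l^*\sigma(w_l^\top g)$. These variables are independent, and $f^*(x_3)=n\sum_{u\in Z}Y_u$. For $u\ne u'$, the quantity $n^2\Pr(u,u'\in Z)$ equals $1$ across blocks and $1-\kappa$ within a block, where
$$\kappa=\frac{n-1}{d-1}\ge\frac n{2d}\ge\frac{50\beta^2}k.$$
Thus $\mathbb Ef^*(x_3)=T$ and
$$\mathbb Ef^*(x_3)^2=\sum_u\Big[n\,\mathbb EY_u^2-(1-\kappa)(\mathbb EY_u)^2\Big]+T^2-\kappa\sum_jt_j^2. \tag{10}$$

**Step 3: The improvement.** Choose $j$ with the smallest weight, so that $\lambda_j\le1/k$. The network uses at most $d$ coordinates, so some permutation of the coordinates moves all of them into $B_j$. Apply this permutation to the neurons and give every task the head $a^*$. Denote the new objectives by $J_i'$.

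The laws of $x_1$ and $x_2$ are invariant under permutations. In (10), only the last term changes, and it becomes $-\kappa T^2$. The new value of $F(a^*)$ is therefore $F^*-\kappa\Gamma$. By (8),
$$J_i'=F^*-\kappa\Gamma\quad(i\ne j),\qquad J_j'\le F^*-\kappa\Gamma+2\beta T+\pi\beta^2T^2.$$
Combining this with (9) and $\sum_i\lambda_it_i\ge\lambda_jT$ gives
$$\sum_i\lambda_i(J_i-J_i')\ge\kappa\Gamma-\lambda_j\beta^2(2T+\pi T^2)\ge\frac{(11-5.3)\beta^2}k>\frac{5\beta^2}k.$$
This completes the proof of Theorem 3.5. ∎

**Remark B.2.** For $k=2$, the inputs can be shared. Give task $i$ a fifth component $(\beta g_{B_{3-i}},0)$, and use the law of $(4\sqrt5\,\gamma x_r,\sqrt5\,y_r/4)$ with $r$ uniform in $[5]$. This adds $\mathbb Ef_i(x_5)^2$ to (6) and (8), and the estimates through Step 2 remain valid. In Step 3, both tasks pay at most $\pi\beta^2T^2$. The improvement is still at least $(5.5-T-\pi T^2)\beta^2>\beta^2$.

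## Appendix C. Omitted details from Section 3.3

### C.1 Proof of Theorem 3.7

Work in $L^2$ of the common input marginal, and put $y_i=\mathbb E_{\mu_i}[y\mid x]$, so that $\|y_i\|\le1$. For a fitted network, define
$$K=\sum_lb_l^2\,\phi_l\otimes\phi_l,\qquad P=K(K+\gamma I)^{-1}.$$
The ridge regression formulas give
$$f_i=Py_i,\qquad\ell_i=\mathbb E_{\mu_i}y^2-\langle y_i,Py_i\rangle,\qquad P\succeq0,\qquad\operatorname{tr}P\le\Omega/\gamma^2.$$

Set $\tau=\gamma^2\varepsilon/4$ and $\rho=\gamma^2\varepsilon^3/400$. Call a fitted network *near-optimal* at $\lambda$ if $L_\lambda<V_\infty(\lambda)+\rho$. By Lemma 2.1, every $\delta$-solution is near-optimal.

**Step 1: A fixed point.** Put $v=L(\theta^\circ)$. Let $O_i$ be the set of $\lambda\in\Delta$ at which some near-optimal network has $L_i>v_i+\varepsilon$. The function $V_\infty$ is an infimum of linear functions with coefficients in $[0,2]$, so it is continuous. Each $O_i$ is therefore open.

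Suppose that the theorem fails. Then the sets $O_i$ cover $\Delta$. A partition of unity subordinate to this cover is a continuous map $\Delta\to\Delta$. By Brouwer's theorem it has a fixed point $\lambda$, and $\lambda\in O_i$ whenever $\lambda_i>0$. For each such $i$, choose a near-optimal $\theta^{(i)}$ witnessing this. Then
$$\sum_i\lambda_iL_i(\theta^{(i)})>\lambda\cdot v+\varepsilon\ge V_\infty(\lambda)+\varepsilon. \tag{11}$$

**Step 2: Comparing near-optimal networks.** Fix a near-optimal $\bar\theta$ with $L_\lambda(\bar\theta)\le1$. Its operator satisfies $\operatorname{tr}\bar P\le\gamma^{-2}$. Fix $i$ and put $D=\bar P-P^{(i)}$.

Concatenate $\bar\theta$ and $\theta^{(i)}$ as in Appendix A.2, with all mixing coefficients equal to $1/2$. The resulting weighted objective is the average of theirs minus $\frac14\sum_j\lambda_j\|Dy_j\|^2$. It is at least $V_\infty(\lambda)$, so
$$\sum_j\lambda_j\|Dy_j\|^2\le4\rho. \tag{12}$$
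For every $j$,
$$L_j(\theta^{(i)})-L_j(\bar\theta)=\langle y_j,Dy_j\rangle+\Omega(\theta^{(i)})-\Omega(\bar\theta). \tag{13}$$
Averaging (13) with weights $\lambda_j$ and using (12) gives $\Omega(\theta^{(i)})-\Omega(\bar\theta)\le\rho+2\sqrt\rho$.

Let $\Sigma=\sum_j\lambda_j\,y_j\otimes y_j$, and let $\Pi$ project onto its eigenspaces with eigenvalues above $\tau$. Since $\Pi\preceq\Sigma/\tau$, inequality (12) gives $\|D\Pi\|\le2\sqrt{\rho/\tau}$. With $z_i=(I-\Pi)y_i$,
$$\langle y_i,Dy_i\rangle=\langle z_i,Dz_i\rangle+\langle D\Pi y_i,\,y_i+z_i\rangle\le\langle z_i,\bar Pz_i\rangle+4\sqrt{\rho/\tau}.$$
Moreover, $\sum_i\lambda_i\,z_i\otimes z_i\preceq\tau I$, so $\sum_i\lambda_i\langle z_i,\bar Pz_i\rangle\le\tau/\gamma^2$. Taking $j=i$ in (13) and averaging over $i$ gives
$$\sum_i\lambda_iL_i(\theta^{(i)})\le V_\infty(\lambda)+2\rho+2\sqrt\rho+4\sqrt{\rho/\tau}+\tau/\gamma^2\le V_\infty(\lambda)+0.76\,\varepsilon.$$
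This contradicts (11). ∎

### C.2 Proof of Theorem 3.8

**The construction.** Let $n=\lfloor q/2\rfloor$. Take three disjoint blocks of coordinates, indexed by $j=0,1,2$. Block $j$ is a disjoint union $U_j\cup U_j'$ with $|U_j|=|U_j'|=n$.

Task $i\in\{1,2\}$ chooses block $0$ with probability $1/4$ and block $i$ otherwise. In the chosen block $j$, it draws a uniform pair $(u,u')\in U_j\times U_j'$. Put $\nu=(e_u-e_{u'})/\sqrt2$. Let $\xi$ be the vector equal to $1$ at $u$ and $u'$, and to $-1$ everywhere else. For a small $\eta>0$, draw
$$y\sim N(0,1),\qquad z\sim N(0,I-\nu\nu^\top)$$
independently, and set $x=\xi/\eta+z+\eta y\nu$.

Since $\gamma=0$, we may rescale the inputs to satisfy the normalization without changing the achievable losses. Call $G_i=1-L_i$ the *gain* of task $i$.

**Three networks.** For block $j$, consider the predictor of width $2n$
$$\frac1{\sqrt2\,\eta}\Big(\sum_{u\in U_j}\sigma(x_u)-\sum_{u'\in U_j'}\sigma(x_{u'})\Big).$$
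When $x$ has the sign pattern $\xi$, it equals $y$ on examples from block $j$ and $0$ on the other examples. A different sign pattern has probability $O(ne^{-1/(2\eta^2)})$, while the fourth moment of the predictor is polynomial in $1/\eta$. As $\eta\to0$, the three networks therefore have gains tending to $(\frac14,\frac14)$, $(\frac34,0)$ and $(0,\frac34)$.

Let $\theta^\circ$ be the first network. For every $\lambda$, one of the other two has weighted gain at least $\frac38-o(1)$.

**A bound for every network.** A network of width $q$ depends on $x$ only through its projection onto the row space $R$ of $W$, and $\dim R\le q$. Given the pair $(u,u')$, the vector $(x,y)$ is Gaussian. With $p=1-\operatorname{dist}(\nu,R)^2$, the variance of $y$ explained by the projection is
$$\frac{\eta^2p}{1-p+\eta^2p}\le\min\Big\{1,\frac{\eta^2}{\operatorname{dist}(\nu,R)^2}\Big\}.$$

There are finitely many vectors $\nu$, and linear independence survives small perturbations. Hence there is $r>0$, depending only on $q$, such that the vectors $\nu$ within distance $r$ of any such $R$ span at most $q$ dimensions. Call these vectors *close*. Let those in block $j$ span $m_j$ dimensions, and put $t_j=m_j/q$. Then $t_0+t_1+t_2\le1$.

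The close vectors of block $j$ are the edges of a bipartite graph. If its nontrivial components have $\rho_1+1,\rho_2+1,\dots$ vertices, then $\sum_l\rho_l=m_j$. The number of edges is at most
$$\sum_l\frac{(\rho_l+1)^2}4\le\frac{(m_j+1)^2}4.$$
So at most a fraction $t_j^2+O(1/q)$ of the pairs in block $j$ are close. Therefore
$$G_i\le\tfrac14t_0^2+\tfrac34t_i^2+O(1/q)+\eta^2/r^2.$$

Take $q$ large and then $\eta$ small, so that the total error here and in each of the limiting gains above is below $1/1000$. There are two cases.

- If $t_1,t_2\le\frac12$, then $\frac14t_0^2+\frac34t_i^2\le\frac14(1-t_i)^2+\frac34t_i^2\le\frac14$ for both tasks. The network is more than $\frac1{10}$ suboptimal for every $\lambda$.
- Otherwise, say $t_1>\frac12$. Then $\frac14t_0^2+\frac34t_2^2\le\frac3{16}$. The network loses more than $\frac1{20}$ to $\theta^\circ$ on task 2. ∎

## Appendix D. Proof of Theorem 4.1

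Choose $\theta^\circ$ with $L(\theta^\circ)\le v$ and $\Omega(\theta^\circ)\le1$. Consider round $t$. For the current fitted network, put
$$r_i=y-f_i,\qquad c_i=2\langle r_i,y\rangle_i-\|r_i\|_i^2=\|y\|_i^2-\|f_i\|_i^2.$$
Optimality of the heads gives $\langle r_i,f_i\rangle_i=\gamma\|a_i\|^2$, so $c_i=\|r_i\|_i^2+2\gamma\|a_i\|^2$. Hence $c_i\in[0,1]$ and $\|f_i\|_i\le1$. Also $|h_i|\le1/\gamma$ on $\Phi$.

For the chosen feature $\phi$, put $X_i=m\,h_i(\phi)^2$. Then
$$0\le X_i\le\gamma^{-2},\qquad\sum_i\lambda_iX_i=mH\le2.$$

**Step 1: The new neuron is good on average.** We have $\|f_i^\circ-y\|_i^2\ge c_i-2\langle r_i,f_i^\circ\rangle_i$. Adding the penalties and minimizing over each head entry of $\theta^\circ$ gives
$$v_i\ge c_i+\gamma\sum_l(b_l^\circ)^2\big(1-h_i(\phi_l^\circ)^2\big).$$
Therefore $\lambda\cdot v\ge\lambda\cdot c-(H-1)_+-\varepsilon/10$. Also $\lambda\cdot v\ge0\ge\lambda\cdot c-1$. Since $m(H-1)=\min\{(H-1)_+,1\}$, it follows that
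$$\sum_i\lambda_i(c_i+m-X_i-v_i)\le\varepsilon/10. \tag{14}$$

**Step 2: The effect of one round.** To bound the new objectives $L_i'$, multiply the old heads by $\sqrt{1-1/t}$ and give the new neuron the head entry $h_i(\phi)\sqrt{m/(\gamma t)}$. Fitting can only improve on this choice. Expanding the square gives
$$L_i'\le\Big(1-\frac1t\Big)L_i+\frac{c_i+m-X_i}t+\frac1{t^2}\Big\|f_i-\frac{m\,h_i(\phi)}\gamma\,\phi\Big\|_i^2.$$
The last squared norm is at most $2+2X_i/\gamma^2$. Thus $t(L_i'-v_i)\le(t-1)(L_i-v_i)+Y_i$, where
$$Y_i=c_i+m-X_i-v_i+\frac2t\Big(1+\frac{X_i}{\gamma^2}\Big).$$
Since $t\ge2/\gamma^2$, we have $-2-X_i\le Y_i\le3$. With (14), this gives
$$\sum_i\lambda_iY_i\le\frac\varepsilon{10}+\frac6{\gamma^2t},\qquad\sum_i\lambda_iY_i^2\le\sum_i\lambda_i(3+X_i)^2\le\frac{23}{\gamma^2}.$$

**Step 3: Summing over the rounds.** Let $S_t=\eta^{-1}\log\sum_i\exp\big(\eta t(L_i-v_i)\big)$, evaluated after round $t$. The inequality $e^z\le1+z+z^2$ for $z\le1$ gives
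$$S_t-S_{t-1}\le\sum_i\lambda_iY_i+\eta\sum_i\lambda_iY_i^2\le0.56\,\varepsilon+\frac6{\gamma^2t}.$$
The empty network has $S_{t_0}\le t_0+\eta^{-1}\log k$, and $2/\gamma^2\le t_0\le3/\gamma^2$. Put $u=\gamma^2T$, so that $u\ge500\log2/\varepsilon^2$. Using $3+6\log u\le6\sqrt u$, the final network satisfies
$$\max_i(L_i-v_i)\le\frac{S_T}T\le0.56\,\varepsilon+\frac{\log k}{\eta T}+\frac{3+6\log u}u\le(0.56+0.1+0.33)\,\varepsilon<\varepsilon.$$
It has $T-t_0\le500\log k/(\gamma^2\varepsilon^2)$ neurons. ∎
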